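# Sharp Suboptimality Bounds for Reachability-Aware Goal Abstraction in Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

In Hierarchical Reinforcement Learning (HRL), a set of states can serve as a goal: the low-level agent is asked to be in the set $k$ steps later. Zadem, Mover and Nguyen (2024) bounded the suboptimality of such hierarchies in deterministic environments and left the stochastic case open.

We extend their theorem to arbitrary stochastic dynamics and halve its temporal term. With one set per goal and $m$ goals per episode, we determine the exact worst-case success probability: a failure probability $\delta$ of the optimal policy can grow to order $m\delta^{1/m}$. With $L$ nested sets per goal, randomness costs at most about $\sigma\sqrt{e^{\pi^2m/L^2}-1}$, where $\sigma$ is the standard deviation of the optimal return. This expression is asymptotically attained, including the constant $\pi$, so order $\sqrt m$ nested sets are necessary and sufficient. Finally, if one coordinate carries additive noise with a density, single sets recover the deterministic bound at any noise level.

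## 1 Introduction

Goal-conditioned HRL (Dayan & Hinton, 1992) divides a long task between an agent that chooses goals and an agent that reaches them. The goal representation limits what the first agent can ask of the second, and therefore the return of the hierarchy. GARA and STAR (Zadem et al., 2023; 2024) represent goals by sets of states, which they refine according to $k$-step reachability.

The main guarantee for this representation is Theorem 1 of Zadem et al. (2024). Consider a deterministic environment with steps of length at most $R$, and enclose every $k$-th state of an optimal trajectory in a set of diameter at most $B$. If the low-level agent carries each set into the next, the loss over $T=mk$ steps is at most

$$H\,(kR+B),\qquad H:=\sum_{t=0}^{T}\gamma^t. \tag{1}$$

The proof compares two trajectories, and the authors name stochastic environments as future work. In that setting a new difficulty appears. An agent that maximises the probability of entering a set does not care where it lands inside the set, or how badly it misses.

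In this paper, we determine the cost of this indifference and how much richer the goals must be to remove it. The contributions are:

1. A reachability property and a suboptimality bound for arbitrary stochastic environments. Under the hypotheses of (1), the bound gives $H(kR/2+B)$ (Theorem 1 and Corollary 1).
2. A refinement that establishes the property in one backward pass, with a number of cells independent of the dimension (Theorem 2).
3. A proof that a fixed sequence of single sets loses at most $HkR/2+\varepsilon$ under additive noise with a density (Theorem 3).
4. Matching lower bounds that apply to every abstraction and every high-level policy (Theorem 4).

## 2 Related Work

The closest result is that of Zadem et al. (2024). Zadem's doctoral thesis continues that work and, to our recollection, considers noise-perturbed dynamics; we have not been able to consult it. Jothimurugan et al. (2021) also train options to reach regions. Their stochastic bound compares with the best policy over the given options, while their comparison with the true optimum assumes determinism and bottlenecks. Our labels are a form of their pessimistic abstract values.

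Other guarantees for stochastic environments depend on how accurately the low level, or its model, reproduces transition distributions (Nachum et al., 2019; Abel et al., 2020; Lobel & Parr, 2024; Cipollone et al., 2025). Liu & Jing (2026) study the separate loss caused by committing to a subtask. It is also classical to give the low level a terminal value function (Sutton et al., 1999; Wen et al., 2020). Rounding that function to $L$ equally spaced levels costs at most $mD/L$ when returns lie in $[0,D]$. For large $L$, our bound replaces this by about $\pi\sigma\sqrt m/L$, where $\sigma\le D/2$.

Our proofs borrow several ideas.

- The single-set analysis iterates the equal-revenue distribution of pricing theory (see Hartline & Roughgarden, 2009), which leads to Fisher's (1932) product of uniform variables.
- The rounding lemma combines companding (Bennett, 1948) with randomised levels, in the spirit of Pierce (1970). Its extremal law is a Student density, a known maximiser of Rényi entropy (Costa et al., 2003).
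- The expression $\sigma\sqrt{e^{\theta^2}-1}$ is the Chapman–Robbins (1951) bound for a Gaussian shift.
- The adversarial actions in our lower bounds resemble those of robust contract theory (Carroll, 2015).
- Theorem 3 is a purification argument in the style of Dvoretzky et al. (1951).

## 3 Nested Goal Abstraction via Reachability

The environment is a Markov Decision Process with a bounded Borel state space $\mathcal S\subseteq\mathbb R^n$, an arbitrary transition kernel, and reward $r_{\rm ext}(s)=-\|g^*-s\|_2$. Each step has length at most $R$. We work with $r:=r_{\rm ext}-\inf r_{\rm ext}\ge0$, which leaves value differences unchanged. For $\gamma\in(0,1]$ and $T=mk$, the return is

$$J:=\sum_{t=0}^T\gamma^t r(s_t)\in[0,D],\qquad D:=H\sup r .$$

Let $\pi^*$ be optimal among all policies from $s_0$. We write $\mathbb P^*$ for its law, and $V^*$ and $\sigma$ for the mean and standard deviation of $J$ under it. An unadorned $\pi$ is the number $3.14\ldots$ We assume that suprema over policies are measurable in the state and attained by measurable policies. This is automatic for finite action sets.

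### 3.1 A Hierarchy with Nested Goals

**Definition 1 (Nested Goal).** A goal of depth $L$ is a function $\varphi=\sum_{j=1}^L a_j\mathbb 1_{G_j}$, with $a_j\ge0$ and measurable sets $G_1\supseteq\dots\supseteq G_L$.

The high-level agent issues a goal at times $0,k,\dots,(m-1)k$. The *$k$-step reachability* of $\varphi$ from $s$ is

$$\rho(s,\varphi):=\max_{\text{policies}}\mathbb E[\varphi(s_k)\mid s_0=s].$$

A low-level policy is *optimal* if it attains this maximum whenever it is called. At depth one, it maximises the probability of being in a set. As in Zadem et al. (2024), it does not see the external reward, and a guarantee must cover its worst optimal behaviour.

For a finite $\Gamma\subset[0,\infty)$ and $y\ge0$, let $\lfloor y\rfloor_\Gamma$ be the largest element of $\Gamma\cup\{0\}$ that is at most $y$. A function $W:\mathcal S\to[0,\infty)$ with finitely many values defines a finite family of depth-$L$ goals,

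$$\Phi_L(W):=\{\lfloor W\rfloor_\Gamma:\ \Gamma\subseteq W(\mathcal S),\ |\Gamma|\le L\}.$$

### 3.2 Refining $\mathcal N$ via Reachability Scores

Assign each time $t\le T$ to a nearest multiple of $k$, and let $d_t$ be its distance from that multiple. Let $w_i$ be the sum of $\gamma^t$ over the times assigned to $ik$, and put $c_i:=w_i r$. Since $r$ is 1-Lipschitz, every trajectory satisfies

$$\Big|J-\sum_{i=0}^m c_i(s_{ik})\Big|\le\Lambda:=R\sum_{t=0}^T\gamma^t d_t. \tag{2}$$

**Definition 2 (Labelled Abstraction).** A labelled abstraction $\mathcal N$ consists of finite measurable partitions $\mathcal N_0,\dots,\mathcal N_m$ of $\mathcal S$ and labels $W_i:\mathcal S\to[0,\infty)$ that are constant on the cells of $\mathcal N_i$. Its depth-$L$ scores are

$$U_m:=c_m,\qquad U_i(s):=c_i(s)+\max_{\varphi\in\Phi_L(W_{i+1})}\rho(s,\varphi)\quad(i<m).$$

At time $ik$, the hierarchical policy $\pi_{\mathcal N}$ issues a maximising goal for the current state, and an arbitrary optimal low-level policy executes it. Each set in the goal is a union of cells. We write $V_{\mathcal N}$ for the expected return.

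**Refinement computation.** Fix $\eta>0$. For $i=m,\dots,0$, compute $U_i$, set $W_i:=\eta\lfloor U_i/\eta\rfloor$, and split $\mathcal S$ into the level sets of $W_i$.

## 4 Theoretical Properties of the Abstraction

This section bounds the loss of $\pi_{\mathcal N}$ and shows that the refinement meets the hypothesis of the bound. The proofs are in Appendix A.

**Definition 3 (Stochastic Reachability-Aware Abstraction).** $\mathcal N$ is $(L,\beta)$-reachability-aware if there are $\beta_0,\dots,\beta_m\ge0$ with sum $\beta$ such that, for each $i$:

1. Every state can achieve its label: $W_i\le U_i$ on $\mathcal S$.
2. Labels are accurate along optimal trajectories: $U_i(s_{ik})\le W_i(s_{ik})+\beta_i$, $\mathbb P^*$-almost surely.

Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[0,1]$, and put $F_m(u):=\mathbb P(\xi_1\cdots\xi_m\le u)$. For $0<u\le1$, this equals $u\sum_{j<m}(\ln\frac1u)^j/j!$. Let $\psi_m$ be the inverse of $F_m$ on $[0,1]$. It satisfies

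$$1-m\delta^{1/m}\le\psi_m(1-\delta)\le\exp\!\big(-\tfrac me\,\delta^{1/m}\big). \tag{3}$$

**Theorem 1 (Suboptimality under Stochastic Dynamics).** *Let $\mathcal N$ be $(L,\beta)$-reachability-aware, and start $\pi_{\mathcal N}$ anywhere in the cell of $s_0$. Put $\Delta:=2\Lambda+\beta$. Then $\Delta\le HkR/2+\beta$, and for every $L\ge1$,*

$$V_{\mathcal N}\ \ge\ \sup_{x>0}\,x\,\psi_m\big(\mathbb P^*(J\ge x)\big)-\Delta. \tag{4}$$

*Moreover, for every real $p$ with $0\le p<L-1$,*

$$V^*-V_{\mathcal N}\ \le\ \Delta+\sigma\sqrt{\exp\!\Big(\frac{\pi^2m}{(L-1-p)^2}\Big)-1}+mDe^{-p}. \tag{5}$$

When the optimal return is constant, (4) gives $V^*-V_{\mathcal N}\le\Delta$. In (5), the choice $p=\ln(mD/\varepsilon)$ reduces the last term to $\varepsilon$. For $L\gg\sqrt m+p$, the middle term is $(\pi+o(1))\sigma\sqrt m/L$. Only the variance under $\pi^*$ appears, although $\pi_{\mathcal N}$ may visit very different states.

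**Corollary 1 (Deterministic Environments).** *Under the hypotheses of (1), the loss is at most $2\Lambda+HB\le H(kR/2+B)$.*

**Theorem 2 (Refinement).** *For every environment, $L\ge1$ and $\beta>0$, the refinement with $\eta=\beta/(m+1)$ returns an abstraction that is $(L,\beta)$-reachability-aware for all initial states at once. Each partition has at most $1+(m+1)D/\beta$ cells.*

Thus (4) and (5) are achievable in every environment, with no knowledge of $\pi^*$ and no bound on cell diameters. Under a common noise model, nested goals are not needed at all.

**Theorem 3 (Additive Noise).** *Suppose $s_{t+1}=y_t+\zeta_te_1$. Here $y_t$ is drawn from an arbitrary kernel given $(s_t,a_t)$, $e_1$ is the first basis vector, and $\zeta_t$ is an independent real variable with a fixed density. For every $\varepsilon>0$ there are sets $G_1,\dots,G_m$ such that targeting them in order loses at most $2\Lambda+\varepsilon\le HkR/2+\varepsilon$. This holds from every initial state and for every optimal low-level policy.*

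The sets consist of thin stripes whose widths encode the labels. The noise turns these widths into probabilities of reaching the goal.

## 5 Worst-Case Evaluation

We now ask three questions. Can the temporal term be lowered further? Can single sets do better than (4)? Is the dependence on depth in (5) correct?

### 5.1 Environment Setup

Our environments have finitely many states and actions, lie in $\mathbb R^2$, and use the distance reward with steps of length at most $R$. Most consist of a lottery lasting $\ell\le m$ rounds, followed by a forced walk towards $g^*$. The largest possible return is then at most

$$x_\ell:=\frac R2\sum_{t=\ell k}^{T}\gamma^t(t-\ell k+1).$$

Each environment comes with a fixed optimal low-level policy. Any lower bound must fix one, because the goal $\mathcal S$ makes every policy optimal. The high-level agent knows the environment and this policy. It may randomise, use the whole history, and issue arbitrary goals of the permitted depth.

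### 5.2 Comparison with the Upper Bounds

**Theorem 4 (Tightness).** *Fix $k$, $R>0$ and $\varepsilon\in(0,1)$. In each case below, there is an environment in which the claim holds for every high-level policy.*

**(a)** *For any $m$ and $\gamma$: the environment is deterministic, and the loss is at least $(1-\varepsilon)2\Lambda$ at every depth.*

**(b)** *For any $m$, $\gamma$, $1\le\ell\le m$ and $\delta\in(0,1)$: the optimal return is $x_\ell$ with probability $1-\delta$ and $0$ otherwise, while the value at depth one is at most $x_\ell(\psi_\ell(1-\delta)+\varepsilon)$.*

**(c)** *For $\gamma=1$, depths $L=L_m$ with $\pi\sqrt m/L\to\theta\in(0,\infty)$, and all large $m$: the loss is at least $1-\varepsilon$ times the right side of (5), evaluated at $p=3\ln m$ and $\beta=R$. That right side equals $(1+o(1))\,\sigma\sqrt{e^{\theta^2}-1}$.*

**(d)** *For $\gamma=1$, some $c=c(\varepsilon)>0$ and all large $m$: the return takes two values. The optimal policy obtains the larger with probability at least $1-\varepsilon$. Depth $L\le c\sqrt m$ obtains it with probability at most $\varepsilon$.*

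By (a), the term $2\Lambda$ is exact for the class of Section 3. For $k=1$ we have $\Lambda=0$, so (b) with $\ell=m$ shows that $\psi_m$ cannot be replaced in (4) by any larger function. By (c), the whole of (5) is asymptotically attained, and by (d), depth of order $\sqrt m$ is necessary.

Part (b) also shows that (1) does not carry over unchanged to general stochastic dynamics. Take $\gamma=1$, $m=2\ell$ and $\delta=2^{-\ell}$. By (3), single sets lose $\Omega(RT^2)$ for large $m$, although the optimal return is constant outside an event of probability $2^{-m/2}$.

## 6 Conclusion

The suboptimality theorem for reachability-aware abstractions extends to stochastic environments. Single sets suffice for deterministic dynamics and for additive noise with a density. In general their guarantee is governed by $\psi_m$, and order $\sqrt m$ nested sets are required.

These results concern what the goal representation can achieve. The refinement uses exact reachability values, its partitions depend on the round, and its cells need not be boxes. We make no claim about sample or computational complexity.

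## A Proofs of Theorems

### A.1 Proof of Theorem 1

For a bounded random variable $Y\ge0$, define

$$Q_L(Y):=\sup_{|\Gamma|\le L}\mathbb E\lfloor Y\rfloor_\Gamma .$$

We write $Q_L(Y\mid\mathcal F)$ for the same functional of the conditional law. It is monotone in $Y$ and satisfies $v\,\mathbb P(Y\ge v)\le Q_L(Y)\le\mathbb EY$ for all $v\ge0$. Also, $Q_L(a+Y)\le a+Q_L(Y)$ for $a\ge0$, as one sees by replacing each level $v$ with $(v-a)_+$.

Let $\mathcal F_i$ be the history up to time $ik$. The first lemma moves the whole problem onto the trajectories of $\pi^*$.

**Lemma 1.** *Under $\mathbb P^*$ there is a bounded nonnegative adapted process $Z_0,\dots,Z_m$, with $Z_0$ constant, such that*

$$Z_i\ge Q_L(Z_{i+1}\mid\mathcal F_i),\qquad Z_m\ge J,\qquad V_{\mathcal N}\ge Z_0-\Delta .$$

*Proof.* Put

$$Z_i:=\Lambda+\sum_{j<i}c_j(s_{jk})+W_i(s_{ik})+\sum_{j\ge i}\beta_j .$$

Condition 2 at $i=m$ and (2) give $Z_m\ge J$.

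Given $\Gamma$, raise each level to the smallest value of $W_{i+1}$ that is at least as large, discarding the level if there is none. This does not decrease $\lfloor W_{i+1}\rfloor_\Gamma$, and it yields a member of $\Phi_L(W_{i+1})$. The Markov property and Condition 2 therefore give

$$Q_L\big(W_{i+1}(s_{(i+1)k})\mid\mathcal F_i\big)\le (U_i-c_i)(s_{ik})\le (W_i-c_i)(s_{ik})+\beta_i .$$

The other terms of $Z_{i+1}$ are nonnegative and $\mathcal F_i$-measurable. The shift inequality now yields $Q_L(Z_{i+1}\mid\mathcal F_i)\le Z_i$.

Next run $\pi_{\mathcal N}$. Its goal at time $ik$ is at most $W_{i+1}$ pointwise, so Condition 1 gives

$$c_i(s_{ik})+\mathbb E[W_{i+1}(s_{(i+1)k})\mid\mathcal F_i]\ge U_i(s_{ik})\ge W_i(s_{ik}).$$

Sum over $i<m$, and use $c_m\ge W_m$ and (2). Since $W_0$ is constant on the cell of $s_0$, we get $V_{\mathcal N}\ge W_0(s_0)-\Lambda=Z_0-\Delta$. ∎

**Proof of (4).** By Lemma 1, $\mathbb P^*(Z_{i+1}\ge v\mid\mathcal F_i)\le\min(1,Z_i/v)$ for all $v>0$. Hence, given $\mathcal F_i$, the variable $Z_{i+1}$ is stochastically dominated by $Z_i/\xi$, where $\xi$ is independent and uniform on $[0,1]$.

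Put $F_0(u):=\mathbb 1\{u\ge1\}$. Each $F_j$ is nondecreasing on $[0,\infty)$, and $\mathbb EF_j(u/\xi)=F_{j+1}(u)$. So $F_{m-i}(Z_i/x)$ is a supermartingale, and

$$\mathbb P^*(J\ge x)\le\mathbb E^*F_0(Z_m/x)\le F_m(Z_0/x).$$

Thus $Z_0\ge x\,\psi_m(\mathbb P^*(J\ge x))$, and (4) follows from Lemma 1.

For (5) we need a rounding estimate with the sharp constant.

**Lemma 2.** *Let $Y\in[0,D]$, $0\le p<L-1$ and $\kappa:=\pi/(L-1-p)$. Then*

$$Q_L(Y)\ge\mathbb EY-\kappa\operatorname{sd}(Y)-De^{-p}.$$

*Proof.* The claim is clear for constant $Y$. Otherwise put $X:=(Y-\mathbb EY)/\operatorname{sd}(Y)$ and $b:=\sqrt{e^p-1}$. The map $h(y):=y+\kappa(1+y^2)$ is an increasing bijection from $[0,\infty)$ onto $[\kappa,\infty)$. Define a continuous positive function $g$ on $\mathbb R$ by

$$g(y)=g(-h(y))=\kappa(1+y^2)\quad(y\ge0),\qquad g=\kappa\ \text{ on }[-\kappa,0].$$

Let $\Theta(z):=\int_{-h(b)}^z dx/g(x)$. Draw $\xi$ uniformly from $[0,1]$, and call $z$ a *grid point* if $\Theta(z)\in\xi+\mathbb Z$.

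We first count grid points. We have

$$\Theta(\infty)=\int_0^b\frac{1+2\kappa y}{\kappa(1+y^2)}\,dy+1+\frac{\pi}{2\kappa}\le\frac\pi\kappa+p+1=L .$$

So $[-h(b),\infty)$ contains at most $L$ grid points.

Now fix $z$. The interval $I_z:=[z-\kappa(1+z^2),z]$ lies in $[-h(|z|),|z|]$, where $g\le\kappa(1+z^2)$. Thus $\Theta$ increases by at least $1$ across $I_z$, and the largest grid point $\hat z\le z$ lies in $I_z$. Since $\Theta(z)-\Theta(\hat z)$ is uniform on $[0,1)$,

$$\mathbb E_\xi[z-\hat z]\le\kappa(1+z^2)\,\mathbb E_\xi[\Theta(z)-\Theta(\hat z)]=\tfrac\kappa2(1+z^2).$$

As $\mathbb EX^2=1$, some value of $\xi$ gives $\mathbb E[X-\hat X]\le\kappa$. Fix that value.

Let $\Gamma$ consist of the nonnegative numbers $\mathbb EY+z\operatorname{sd}(Y)$, where $z\ge-h(b)$ is a grid point. Then $|\Gamma|\le L$. If $X\ge-b$, then $\hat X\ge-h(b)$, because $I_{-b}=[-h(b),-b]$ contains a grid point. On this event, $Y-\lfloor Y\rfloor_\Gamma\le\operatorname{sd}(Y)(X-\hat X)$. The complementary event has probability at most $1/(1+b^2)=e^{-p}$ by Cantelli's inequality, and the error on it is at most $D$. ∎

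**Proof of (5).** Replace $Z_i$ by $\min(Z_i,D)$, which preserves the conclusions of Lemma 1. Put $\tau:=De^{-p}$. For $c\ge0$, let $S:=(c-Z_{i+1})_+$, and apply Lemma 2 conditionally to $\min(Z_{i+1},c)=c-S$. Monotonicity and Cauchy–Schwarz give

$$c-\tau-Z_i\le\mathbb E^*[S\mid\mathcal F_i]+\kappa\operatorname{sd}(S\mid\mathcal F_i)\le\sqrt{(1+\kappa^2)\,\mathbb E^*[S^2\mid\mathcal F_i]} .$$

Hence

$$\mathbb E^*(c-\tau-Z_i)_+^2\le(1+\kappa^2)\,\mathbb E^*(c-Z_{i+1})_+^2 ,$$

and this is trivially true for $c<0$ as well. Iterate it $m$ times, with $A:=(1+\kappa^2)^{m/2}$, and use $Z_m\ge J$:

$$c-m\tau-Z_0\le A\sqrt{(c-V^*)^2+\sigma^2}.$$

The choice $c=V^*+\sigma/\sqrt{A^2-1}$ gives $V^*-Z_0\le\sigma\sqrt{A^2-1}+m\tau$. Since $A^2\le e^{m\kappa^2}$, Lemma 1 yields (5).

**The bound on $\Delta$.** For $0\le j\le k$, put $a_j:=(\gamma^j+\gamma^{k-j})/2$. By convexity, $a_j$ is a nonincreasing function of $d_j=\min(j,k-j)$. Symmetry and Chebyshev's sum inequality give

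$$\sum_{j<k}\gamma^jd_j=\sum_{j<k}a_jd_j\le\frac{\lfloor k^2/4\rfloor}{k}\sum_{j<k}a_j\le\frac k4\sum_{j<k}\gamma^j .$$

Summing over the rounds gives $2\Lambda\le HkR/2$. ∎

**Proof of (3).** With probability $\delta$, all of $\xi_1,\dots,\xi_m$ exceed $1-\delta^{1/m}$. So $\psi_m(1-\delta)\ge(1-\delta^{1/m})^m\ge1-m\delta^{1/m}$. For the upper bound, write $\psi_m(1-\delta)=e^{-\lambda}$. Then

$$\delta=\int_0^\lambda\frac{t^{m-1}e^{-t}}{(m-1)!}\,dt\le\frac{\lambda^m}{m!}\le\Big(\frac{e\lambda}m\Big)^m ,$$

so $\lambda\ge(m/e)\delta^{1/m}$. ∎

### A.2 Proof of Corollary 1 and Theorem 2

Let $g_i$ be the optimal state at time $ik$, and let $G_i\ni g_i$ be the given sets for $i\ge1$. Let $G_0$ consist of the two initial states, which the proof of Zadem et al. (2024) takes to be within distance $B$. Use the partitions $\{G_i,\mathcal S\setminus G_i\}$ and the labels

$$W_i:=a_i\mathbb 1_{G_i},\qquad a_i:=\sum_{j\ge i}\inf_{G_j}c_j .$$

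The given low-level policy carries $G_i$ into $G_{i+1}$. On $G_i$ it is therefore optimal for the goal $W_{i+1}$, this goal is maximising, and $U_i=c_i+a_{i+1}$, with $a_{m+1}:=0$. Outside $G_i$ the label is zero, so Condition 1 holds everywhere. Also,

$$U_i(g_i)-W_i(g_i)=c_i(g_i)-\inf_{G_i}c_i\le w_iB .$$

The abstraction is thus $(1,HB)$-reachability-aware. Apply (4) with $x=V^*$; the case $V^*=0$ is trivial. ∎

The diameter-free inequality in Theorem 1 of Zadem et al. (2024) follows in the same way if each time is assigned to the nearer of $0$ and $T$. Then (2) holds with $d_t=\min(t,T-t)$, and only $G_0$ and $G_m$ contribute to $\beta$.

For Theorem 2, the refinement gives $W_i\le U_i\le W_i+\eta$ at every state, which implies both conditions. Backward induction gives $0\le U_i\le\sum_{j\ge i}w_j\sup r\le D$. So $W_i$ takes at most $1+D/\eta$ values. ∎

### A.3 Proof of Theorem 3

We may assume $D>0$. Run the refinement with $\beta=\varepsilon/2$ and $L\ge1+D/\eta$. Then $W_{i+1}\in\Phi_L(W_{i+1})$, so $U_i=c_i+\rho(\cdot,W_{i+1})$. Backward induction using $U_i\le W_i+\eta$, together with (2), gives

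$$V^*\le W_0(s_0)+\beta+\Lambda .$$

We now replace each $W_i$ by a single set. Extend $W_i$ by zero outside $\mathcal S$, and write states as $(u,z)\in\mathbb R\times\mathbb R^{n-1}$. Fix $h>0$. Let $\overline W_i(u,z)$ be the average of $W_i(\cdot,z)$ over the interval $[jh,(j+1)h)$ containing $u$, where $j\in\mathbb Z$. Define

$$G_i:=\{(u,z):\ u/h-\lfloor u/h\rfloor<\overline W_i(u,z)/D\}.$$

This set is measurable by Fubini's theorem, and the goal is its intersection with $\mathcal S$. The function $f:=D\mathbb 1_{G_i}-W_i$ satisfies $|f|\le D$. For every $z$, it integrates to zero in $u$ over each of these intervals.

Let $\nu$ be the noise density, and put $\omega(h):=\sup_{|a|\le h}\|\nu(\cdot+a)-\nu\|_1$. Translation is continuous in $L^1$, so $\omega(h)\to0$ as $h\to0$. Any translate of $\nu$ is within $2\omega(h)$ in $L^1$ of its interval averages, and $f(\cdot,z)$ integrates to zero against those averages. Hence $|\mathbb Ef(y+\zeta e_1)|\le2D\omega(h)$ for every $y$. Conditioning on $y_{ik-1}$ shows that, for every policy and every state at time $(i-1)k$,

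$$\big|D\,\mathbb P(s_{ik}\in G_i)-\mathbb EW_i(s_{ik})\big|\le2D\omega(h).$$

A policy that is optimal for $G_i$ is therefore within $4D\omega(h)$ of optimal for $W_i$. The last paragraph of the proof of Lemma 1 now gives a value of at least $W_0(s_0)-\Lambda-4mD\omega(h)$. Choose $h$ with $4mD\omega(h)\le\varepsilon/2$. ∎

### A.4 Proof of Theorem 4

Every state carries a time stamp, and states at time $T$ are absorbing. Put $\varrho:=TR$, and use polar coordinates around $g^*$.

**Part (a).** At each multiple of $k$ there is one state, at radius $\varrho$. At any other time $t$ there are two, at radii $\varrho\pm(1-\varepsilon)Rd_t$. Give all states distinct angles in an interval of length $\varepsilon R/(2\varrho)$.

The first action of a round selects a sign, and the rest of the round is forced. Steps have length at most $R$. Both branches end in the same state, so taking the outer branch is optimal for every goal. Compared with the inner branches, this loses $2(1-\varepsilon)\Lambda$.

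**Embedding a lottery.** A *lottery* is a finite MDP with $\ell$ decisions, states $y_0,\dots,y_\ell$, and a final payoff $u(y_\ell)\in[0,1]$. Let its $i$-th decision occur on the step from time $ik-1$ to time $ik$. All other steps only advance the clock.

Place the states with $t<\ell k$ at radius $\varrho$. For $t\ge\ell k$, place $(t,y_\ell)$ at radius $\varrho-u(y_\ell)(t-\ell k+1)R/2$. Use distinct angles in an interval of length $R/(2\varrho)$. Then steps have length at most $R$, and $J=x_\ell\,u(y_\ell)$. In round $i\le\ell$, the low-level agent makes one decision, and its goal is a function of $y_i$.

**Part (b).** Fix an integer $N\ge1$ and $q\in(0,1)$. The lottery states are $0,\dots,N$ and an absorbing state $\dagger$. The start is $N$. The payoff is $1$ at state $0$ and zero elsewhere. At state $j$ the actions are:

- *Advance:* move to $(j-Y)_+$, where $Y$ is a nonnegative integer with $\mathbb P(Y\ge a)=q^a$.
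- *Bet on $l$*, for $0\le l\le j$: move to $l$ with probability $q^{j-l}$, and otherwise to $\dagger$.
- *Quit:* move to $\dagger$.

Advancing lands in $\{0,\dots,l\}$ with probability $q^{j-l}$. The probability of winning by always advancing is nonincreasing in $j$. Backward induction therefore shows that always advancing is optimal. It wins with probability $\mathbb P(Y_1+\dots+Y_\ell\ge N)$, and by continuity we can choose $q$ to make this equal to $1-\delta$.

Given a goal set $G$, the low-level policy quits if $\dagger\in G$ or if $G$ misses $\{0,\dots,j\}$. Otherwise it bets on the largest $l\le j$ in $G$. This is optimal, because in the latter case no action enters $G$ with probability above $q^{j-l}$.

Give state $j$ the potential $q^j$, and give $\dagger$ the potential $0$. Under bets and quits this is a supermartingale, and it dominates the payoff. So every high-level policy wins with probability at most $q^N$.

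Finally, realise $Y_i$ as $\lfloor\log_q\xi_i\rfloor$. If $\xi_1\cdots\xi_\ell\le q^{N+\ell}$, then $\sum Y_i\ge N$. Thus $F_\ell(q^{N+\ell})\le1-\delta$, and

$$q^N\le\psi_\ell(1-\delta)^{N/(N+\ell)}.$$

Taking $N$ large proves (b).

**Part (c).** The density $\nu_0(x)=2/(\pi(1+x^2)^2)$ has mean $0$, variance $1$, and $(\int\sqrt{\nu_0})^2=2\pi$. Fix $\alpha\in(0,1)$. Truncate $\nu_0$, approximate it by an even step function, renormalise and rescale. This gives a density $\nu$ with mean $0$, variance $1$ and $(\int\sqrt\nu)^2\ge2\pi\alpha$. It equals a constant $\nu_j$ on each of $M$ bounded intervals of lengths $\lambda_j$, and vanishes elsewhere. It does not depend on $m$.

*The lottery.* Let $\ell:=m-\lceil m^{2/3}\rceil$. Let $X_1,\dots,X_\ell$ be independent with density $\nu$, and let $\bar X_i$ be $X_i$ rounded down to a multiple of $1/m$. Write $E$ for the finite range of $\bar X_i$.

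An action is a map $a:E\to E$ with $a(v)\le v$, chosen before $X_i$ is drawn. It gives $y_i=y_{i-1}+a(\bar X_i)$, starting from $y_0=0$. The payoff is $f(y_\ell/\sqrt\ell)$, for a fixed nondecreasing $f:\mathbb R\to[0,1]$.

The identity action is optimal, and under it $|y_\ell-\sum X_i|\le1$. By the central limit theorem, the mean and variance of the optimal payoff tend to those of $f(\Xi)$, where $\Xi$ is standard normal.

*The low-level policy.* Given a goal $\varphi$, let $a(v)$ be the smallest maximiser of $\varphi(y_{i-1}+v')$ over $v'\in E$ with $v'\le v$. This action is optimal. Distinct values of $a$ give distinct values of $\varphi$, so $a$ takes at most $L+1$ values.

*The loss in one round.* The deficit $b_i:=X_i-a(\bar X_i)$ lies in $[0,C]$, for a constant $C$ independent of $m$. Suppose $n_j$ values of $a$ lie in the interior of the $j$-th interval. They cut it into $n_j+1$ pieces. Inside each piece, $b_i$ is at least the distance from $X_i$ to the left endpoint. Convexity and Cauchy–Schwarz give

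$$\mathbb E[b_i\mid\text{past},\varphi]\ge\sum_{j=1}^M\frac{\nu_j\lambda_j^2}{2(n_j+1)}\ge\frac{(\int\sqrt\nu)^2}{2(L+1+M)}\ge\mu:=\frac{\pi\alpha}{L+1+M}.$$

*The accumulated loss.* Choose $t>0$ so small that $t':=(1-e^{-tC})/C>\alpha t$. By convexity, $e^{-tb_i}\le1-t'b_i$, so $\mathbb E\exp(-t\sum b_i)\le e^{-t'\ell\mu}$. Markov's inequality gives

$$\mathbb P\Big(\sum_i b_i\le\alpha\ell\mu\Big)\le e^{-(t'-\alpha t)\ell\mu}.$$

Since $\mu\sqrt\ell\to\alpha\theta$, the right side tends to zero. Put $\theta':=\alpha^3\theta$. With probability tending to one, uniformly over high-level policies,

$$y_\ell/\sqrt\ell\le\sum_iX_i/\sqrt\ell-\theta' .$$

The expected payoff of the hierarchy is therefore at most $\mathbb Ef(\Xi-\theta')+o(1)$. For nonconstant $f$, it follows that

$$\frac{\text{loss}}{\sigma}\ge\frac{\mathbb Ef(\Xi)-\mathbb Ef(\Xi-\theta')}{\operatorname{sd}f(\Xi)}-o(1).$$

*The payoff.* Take $f(y)=1-\min(e^{-\theta'y},K)/K$. As $K\to\infty$, the fraction tends to

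$$\frac{\mathbb Ee^{-\theta'(\Xi-\theta')}-\mathbb Ee^{-\theta'\Xi}}{\operatorname{sd}(e^{-\theta'\Xi})}=\sqrt{e^{\theta'^2}-1}.$$

Fix $\alpha$ near $1$, and then $K$ large, so that the fraction exceeds $(1-\varepsilon/2)\sqrt{e^{\theta^2}-1}$.

It remains to evaluate (5). Here $\sigma$ has the order of $x_\ell$, which is $m^{4/3}$. In contrast, $\Delta=O(m)$, and $mDe^{-p}=O(1)$ because $D=O(m^2)$. Also $L-1-p\sim L$. The right side of (5) is thus $(1+o(1))\sigma\sqrt{e^{\theta^2}-1}$, which proves (c).

**Part (d).** Use the same construction with $\alpha=1/2$, $L=\lfloor\pi\sqrt m/\theta\rfloor$ and $f(y)=\mathbb 1\{y\ge-\theta'/2\}$. The optimal policy wins with probability $\mathbb P(\Xi\ge-\theta'/2)+o(1)$. Every hierarchy of depth at most $L$ wins with probability at most $\mathbb P(\Xi\ge\theta'/2)+o(1)$. Choose $\theta$ so that $\mathbb P(\Xi\ge\theta'/2)<\varepsilon$, and set $c=\pi/\theta$. ∎
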